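# Statistical and computational limits of independence testing for univariate random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partition-based tests of independence search for a contingency table on which the dependence is visible. We determine, up to logarithmic factors, how many observations this search requires. Suppose that some $m\times m$ partition of the plane carries mutual information $\delta$, and assume nothing else except continuous marginals. A test that is told the partition needs $m/\delta$ observations. We prove that without this knowledge, $\min\{m^{3/2}/\delta,\ m/\delta^{3/2}\}$ observations are necessary and sufficient. We also give a test computable in near-linear time that needs $\min\{m^{2}/\delta,\ m/\delta^{3/2}\}$ observations. Under the planted clique conjecture, no polynomial-time test improves on these exponents. Thus a sample size $\nu$ for a known partition grows, in the worst case, to $\nu^{5/4}$ for an unknown partition, and to $\nu^{4/3}$ if the test must also be efficient. Our tests are distribution-free and use neither $m$ nor $\delta$.

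**Keywords:** Test of independence; Mutual information; Rank test; Minimax sample size; Planted clique.

## 1 Introduction

We observe $N$ independent copies of a pair $(X,Y)$ of real random variables with continuous marginals. Let $P$ be the joint law and $Q$ the product of its marginals. We wish to test $H_0:P=Q$ without restricting the form of the dependence, as is needed when many pairs of variables are screened. Many tests are consistent against all alternatives, so consistency does not help in choosing among them. The more useful questions are how many observations are needed, and whether a test that manages with so few can be computed.

To ask these questions without smoothness assumptions, we need a scale on which every alternative has a place. An *$m\times m$ partition* $\mathcal I$ divides each axis into at most $m$ intervals. Let $\mathcal C(\mathcal I)$ be its set of cells, and put

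$$
I_m(P)=\max_{\mathcal I}\sum_{C\in\mathcal C(\mathcal I)}P(C)\log\frac{P(C)}{Q(C)}. \tag{1.1}
$$

This is the largest mutual information (MI) of an $m\times m$ table obtained by binning $X$ and $Y$. The maximum is attained, since the sum is continuous in the quantile levels of the cut points. For $m\ge2$ it vanishes only under independence, and it increases to the MI of $X$ and $Y$ as $m\to\infty$. The condition $I_m(P)\ge\delta$ says that dependence of strength $\delta$ can be seen with $m$ bins per axis. We study the sample size needed to detect all such alternatives.

### 1.1 Review of tests based on sample space partitions

The test of Hoeffding (1948) combines $2\times2$ tables, and Thas and Ottoy (2004) extended it to larger tables of fixed size. Reshef et al. (2011) maximize a normalized empirical MI over partitions. Up to normalization, (1.1) is a diagonal entry of the population characteristic matrix of Reshef et al. (2016). Ma and Mao (2019) and Zhang (2019) obtain fast tests from dyadic partitions.

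Our starting point is Heller, Heller, Kaufman, Brill and Gorfine (2016). They aggregate a score over all $m\times m$ partitions, by summation or by maximization. With the likelihood ratio score, their maximum is $N$ times the empirical version of (1.1). They prove consistency for both rules, and find in simulations that little power is lost by choosing $m$ from the data. They also find that maximization is preferable for very local departures, and summation otherwise. Their sum takes $O(N^4)$ operations. Their maximum is computed by dynamic programming in the $K$-sample problem, but their algorithm for the independence problem is exponential in $m$.

This leaves open how much power any aggregation over partitions can achieve. It also leaves open whether an exhaustive search is ever needed to achieve it.

### 1.2 Review of sample size bounds and computational barriers

Under smoothness assumptions, the minimax rates for testing independence are attained by easily computed U-statistics (Berrett et al., 2021; Albert et al., 2022). For a *given* $m\times m$ table, detecting MI $\delta$ takes $m/\delta$ observations up to logarithmic factors (Flammia and O'Donnell, 2024; Seyfried et al., 2025).

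The closest work on unknown cells is that of Diakonikolas, Kane and Peebles (2019), who test goodness of fit for multivariate histograms in total variation. In their problem, not knowing the cells costs only logarithmic factors, and a polynomial-time test is nearly optimal. We shall see that MI behaves differently in both respects.

Gaps between optimal and efficient tests are well known for high-dimensional matrices and graphs (Ma and Wu, 2015; Hajek et al., 2015; Brennan et al., 2019; Cai and Wu, 2020). We know of no earlier result of this kind for the independence of two real variables.

Several of our tools come from this literature:

- The cell score is the two-sample score of Chan et al. (2014).
- Dyadic grids of all aspect ratios are used as in Diakonikolas et al. (2019).
- Combining a global sum with a scan over submatrices follows Butucea and Ingster (2013). Butucea and Gayraud (2013) do so with chi-square scores in a Gaussian model, and use a submatrix with random signs for their lower bound.
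- Our lower bound calculation uses the low-degree method (Hopkins, 2018), with degree counted in observations as in Brennan et al. (2021). Ding et al. (2024) found a similar trade-off between search size and signal strength for sparse principal components.
- Our reduction uses a version of the multivariate rejection kernel of Brennan et al. (2019).

### 1.3 Overview of this paper

The table summarizes the results, with logarithmic factors omitted. The first row is known, and the other two are proved here.

| Setting | Sample size for $I_m(P)\ge\delta$ | Worst case given $m/\delta=\nu$ |
|---|---|---|
| Partition known | $m/\delta$ | $\nu$ |
| Partition unknown, unlimited time | $\min\{m^{3/2}/\delta,\ m/\delta^{3/2}\}$ | $\nu^{5/4}$ |
| Partition unknown, polynomial time | $\min\{m^{2}/\delta,\ m/\delta^{3/2}\}$ | $\nu^{4/3}$ |

The lower bound in the last row assumes the planted clique conjecture, and is sharp in the exponents. All other bounds are unconditional. The last two rows differ exactly when $\delta<1/m$.

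Section 2 defines a family of tests that passes from the third row to the second as its running time grows, and gives the unconditional lower bounds. Section 3 treats computation. Section 4 discusses consequences and limitations. The proofs of the theorems are in Appendices A–C.

## 2 The proposed statistics

Fix a level $\alpha\in(0,1)$ and let $N\ge6$. Put $N_0=\lfloor N/3\rfloor$, and let $J=2^L$ be the largest power of two not exceeding $N/\log^2N$. Then $J\le N_0$. Form three disjoint groups of $N_0$ observations.

**The partitions.** Cut the $x$-axis at the order statistics of ranks $\lfloor iN_0/J\rfloor$, $1\le i<J$, of the $x$-values in the first group. For $0\le j\le L$, keeping every $2^{L-j}$th cut gives a partition $\mathcal A_j$ into $2^j$ intervals. Define $\mathcal B_0,\dots,\mathcal B_L$ in the same way on the $y$-axis.

A *grid* is a collection of cells $\mathcal A_j\times\mathcal B_k$, where $j$ and $k$ may differ. A *block* is a collection $S\times T$ with nonempty $S\subseteq\mathcal A_j$ and $T\subseteq\mathcal B_k$. Its *size* is $\max(|S|,|T|)$. The intervals of a block need not be adjacent.

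**The cell scores.** Write $(x_i,y_i)$ and $(x_i',y_i')$ for the observations of the second and third groups. For each $i\le N_0$, toss a fair coin, and keep either the *intact* point $(x_i,y_i)$ or the *broken* point $(x_i,y_i')$. Intact points have law $P$ and broken points have law $Q$.

Let $o_C$ and $e_C$ count the intact and broken points in a cell $C$, and let $n_C=o_C+e_C$. The score of the cell is

$$
t_C=\frac{(o_C-e_C)^2}{n_C}-1,
$$

with $t_C=0$ for an empty cell. For a collection $\mathcal G$ of cells, put

$$
Z(\mathcal G)=\sum_{C\in\mathcal G}t_C,\qquad V(\mathcal G)=\#\{C\in\mathcal G:n_C\ge2\}.
$$

**The tests.** Let $u_d=4d\log N+\log(1/\alpha)$. For $D\in\{1,2,\dots,\infty\}$, the test $\phi_D$ rejects if

$$
Z(\mathcal G)\ge2\sqrt{V(\mathcal G)\,u}+2u \tag{2.1}
$$

holds for some grid with $u=u_1$, or for some block of size $d\le D$ with $u=u_d$. Thus $\phi_1$ sums over whole grids and maximizes over single cells, while $\phi_\infty$ searches all sets of rows and columns.

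Writing $D\wedge m=\min(D,m)$, define

$$
R_D(m,\delta)=\min\left\{\frac{m^2}{\delta\sqrt{D\wedge m}},\ \frac{m}{\delta^{3/2}}\right\}. \tag{2.2}
$$

The second and third rows of the table are $R_\infty$ and $R_1$.

**Theorem 2.1.** *Each test $\phi_D$ is distribution-free and has level at most $\alpha$. There is a sequence $\varepsilon_N\to0$, depending only on $\alpha$, with the following property. Let $P$ have continuous marginals, and suppose that for some $m\ge2$ and $0<\delta\le1$,*

$$
I_m(P)\ge\delta\qquad\text{and}\qquad N\ge R_D(m,\delta)\log^6N .
$$

*Then the power of $\phi_D$ at $P$ is at least $1-\varepsilon_N$.*

The proof is in Appendix A. It does not require $P$ to have a density.

The following informal calculation explains (2.2). Let the dependence be confined to the crossings of $m$ thin vertical strips with $m$ thin horizontal strips, of total area about $\delta$. The total signal is $N\delta$. A grid fine enough to resolve the strips has $m/\sqrt\delta$ intervals per axis, so summing over it requires $N\delta\gg m/\sqrt\delta$. A block of size $D\le m$ captures signal $N\delta D^2/m^2$. Its noise is of order $D$, and the search over blocks multiplies this by about $\sqrt D$. Scanning therefore requires $N\delta\gg m^2/\sqrt D$. Theorem 2.1 says that no alternative is essentially harder than this one.

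**Remark 2.1.** The largest difference between the two sides of (2.1) is a distribution-free statistic, whose null law can be tabulated for each $N$. Rejecting when its exact $p$-value is at most $\alpha$ can only increase the power.

### 2.1 Lower bounds on the sample size

Let $\mathcal H(m,\delta)$ be the set of laws on the unit square that have uniform marginals, MI at least $\delta$, and a density with values in $[1/2,3/2]$ that is constant on the cells of some $m\times m$ partition. All these laws satisfy $I_m(P)\ge\delta$. Let $E_0$ and $\mathrm{Var}_0$ refer to sampling from the uniform law on the square.

A statistic has *order $D$* if it is a sum of square-integrable functions, each depending on at most $D$ observations. This includes U- and V-statistics of order $D$. Kendall's $\tau$, Hoeffding's statistic and the squared distance covariance all have order at most five. Every square-integrable statistic has order $\infty$.

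**Theorem 2.2.** *Let $m\ge4$ and $0<\delta\le1/8$. There is a prior on $\mathcal H(m,\delta)$ for which the following hold. Here $\bar E$ denotes expectation when $P$ is drawn from the prior and the sample is then drawn from $P$.*

1. *Every test $\phi$ satisfies $\bar E\phi\le E_0\phi+250N/R_\infty(m,\delta)$.*
2. *If $N\le R_D(m,\delta)/250$, every statistic $F$ of order $D$ satisfies*

$$
|\bar EF-E_0F|\le\frac{250N}{R_D(m,\delta)}\sqrt{\mathrm{Var}_0F}.
$$

The proof is in Appendix B. By item 1, $\phi_\infty$ is minimax optimal up to the factor $\log^6N$, even among tests that know $m$, $\delta$ and both marginals. By item 2, far below $R_D$ observations, the mean of a statistic of order $D$ moves by a negligible fraction of its null standard deviation.

## 3 Efficient algorithms and their limits

### 3.1 Computing the tests

Sort each coordinate once, and record the finest intervals containing each point. For fixed $(j,k)$, a two-pass bucket sort gives $o_C$ and $e_C$ for all nonempty cells in $O(N)$ operations. Empty cells contribute to neither $Z$ nor $V$, and cannot satisfy (2.1). There are $(L+1)^2$ grids, so $\phi_1$ takes $O(N\log^2N)$ operations.

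Each grid has at most $J^{2D}$ blocks of size at most $D$. Hence $\phi_D$ takes $N^{2D+O(1)}$ operations.

### 3.2 Optimality among polynomial-time tests

We use the standard planted clique conjecture at edge probability $1/2$, in the form given by Hajek et al. (2015, Hypothesis 1) and Brennan et al. (2019, Conjecture 3.1). In both the conjecture and the theorem, algorithms may be randomized and may depend on the input size, as circuits of polynomial size do. A polynomial-time test reads polynomially many binary digits of each observation.

**Planted clique conjecture.** *Let $\limsup_n\log k_n/\log n<1/2$. Consider testing the random graph $G(n,1/2)$ against the same graph with a clique added on $k_n$ uniformly chosen vertices. For every sequence of polynomial-time tests, the sum of the two error probabilities has lower limit at least one.*

**Theorem 3.1.** *Fix $a,b>0$ with $a+b+\min(a,b/2)>1$, and let $m=\lfloor N^a\rfloor$ and $\delta=N^{-b}$. If the planted clique conjecture holds, every sequence of polynomial-time tests $\phi^{(N)}$ satisfies*

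$$
\inf_{P\in\mathcal H(m,\delta)}E_P\phi^{(N)}\le E_0\phi^{(N)}+o(1).
$$

The proof is in Appendix C. The condition on $a$ and $b$ says that $R_1(m,\delta)$ exceeds $N$ by a power of $N$. Under the opposite strict inequality, $\phi_1$ has power tending to one. So the near-linear-time test has the best exponents available in polynomial time.

The three theorems can be expressed through a single number attached to each dependent law:

$$
\nu(P)=\min_{m\ge2}\frac{m}{\min\{1,I_m(P)\}}.
$$

Up to logarithmic factors, $\nu(P)$ observations suffice for a statistician who is told the best partition size and the best cut points.

**Corollary 3.2.** *Fix $\gamma>0$, and consider all alternatives with $\nu(P)\le N^\gamma$.*

1. *If $\gamma<3/4$, the power of $\phi_1$ tends to one uniformly.*
2. *If $3/4<\gamma<4/5$, the power of $\phi_\infty$ tends to one uniformly. Under the planted clique conjecture, every polynomial-time test of level $\alpha$ has worst-case power at most $\alpha+o(1)$.*
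3. *If $\gamma>4/5$, every test of level $\alpha$ has worst-case power at most $\alpha+o(1)$.*

*Proof.* A minimum is at most any weighted geometric mean, so

$$
R_1\le\Big(\frac{m^2}{\delta}\Big)^{1/3}\Big(\frac m{\delta^{3/2}}\Big)^{2/3}=\Big(\frac m\delta\Big)^{4/3},\qquad
R_\infty\le\Big(\frac{m^{3/2}}{\delta}\Big)^{1/2}\Big(\frac m{\delta^{3/2}}\Big)^{1/2}=\Big(\frac m\delta\Big)^{5/4}.
$$

Theorem 2.1 now gives both positive statements. For the negative statement in item 2, apply Theorem 3.1 with $a=\gamma/3$ and $b=2\gamma/3$. For item 3, apply Theorem 2.2 with $m=\lfloor N^{\gamma/2}\rfloor$ and $\delta=N^{-\gamma/2}$, for which $R_\infty$ is of order $N^{5\gamma/4}$. ∎

## 4 Discussion

The results separate the costs borne by a partition-based test. Using only ranks, and adapting to the partition size, cost at most logarithmic factors. This agrees with the simulations of Heller et al. (2016) on the choice of $m$. Not knowing the cut points multiplies the sample size by $\min(\sqrt m,\delta^{-1/2})$. Under the planted clique conjecture, a limit to polynomial time raises this factor to $\min(m,\delta^{-1/2})$.

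The results also give summation and maximization their respective roles. The two terms of $R_1$ come from summation over grids, which gives the smaller term when $\delta>m^{-2}$, and from maximization over cells, which gives the smaller term when $\delta<m^{-2}$. Theorem 3.1 applies to every efficient competitor, whether it is built on partitions, kernels, distances or nearest neighbours.

The same rates hold if the sum in (1.1) is replaced by the squared Hellinger distance $\sum_C(\sqrt{P(C)}-\sqrt{Q(C)})^2$. That quantity never exceeds the MI, and is comparable to it on $\mathcal H(m,\delta)$.

Our bounds are worst-case statements, and many alternatives are much easier. The sample splitting and the thresholds in (2.1) were chosen for the proofs, and we make no claim about power at moderate $N$. We have not determined the exact logarithmic factors. It also remains open whether the sum statistic of Heller et al. (2016), with the unequal partition sizes that they suggest, attains the rate $m/\delta^{3/2}$ without sample splitting.

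## Appendix A. Proof of Theorem 2.1

In this appendix, $\lesssim$ and $\gtrsim$ hide positive constants that depend at most on $\alpha$.

### A.1 The level

Cell memberships are determined by the ranks and the coins, so the tests are distribution-free.

Under $H_0$, condition on the first group and on the positions of the $N_0$ retained points. The labels intact and broken are then independent and fair. Hence $o_C-e_C$ is a sum of $n_C$ fair signs, independently over disjoint cells. Let $g$ be an independent standard normal variable. For $0\le s<1/2$ and $n_C\ge1$,

$$
E\exp\frac{s(o_C-e_C)^2}{n_C}=E\exp\frac{\sqrt{2s}\,g\,(o_C-e_C)}{\sqrt{n_C}}\le Ee^{sg^2}=(1-2s)^{-1/2}.
$$

Cells with $n_C\le1$ have score zero. For a fixed grid or block, it follows that

$$
\log Ee^{sZ}\le V\{-s-\tfrac12\log(1-2s)\}\le \frac{Vs^2}{1-2s}.
$$

If $V=0$, then (2.1) fails. Otherwise, as in Laurent and Massart (2000), Markov's inequality with $s=\sqrt u/(\sqrt V+2\sqrt u)$ bounds the probability of (2.1) by $e^{-u}$.

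Each grid has at most $J^{2d}$ blocks of size $d$, and $L+1\le J\le N/3$. The level is therefore at most

$$
\alpha(L+1)^2\Big(N^{-4}+\sum_{d\ge1}J^{2d}N^{-4d}\Big)\le3\alpha J^4N^{-4}\le\alpha .
$$

### A.2 A block that carries the dependence

For the power statement, we may assume that $N$ is large and that both marginals are uniform on $[0,1]$.

With probability tending to one, all intervals of $\mathcal A_L$ and $\mathcal B_L$ have lengths in $[1/(2J),2/J]$. To see this, divide $[0,1]$ into $8J$ equal bins. The expected number of first-group values in a bin is $N_0/(8J)\gtrsim\log^2N$. By Chernoff's bound, with probability tending to one all bin counts on both axes are within 25% of this value.

On that event, an interval longer than $2/J$ contains 15 whole bins, and so at least $45N_0/(32J)$ values. An interval shorter than $1/(2J)$ meets at most five bins, and so holds at most $25N_0/(32J)$ values. Neither is possible for our intervals, whose counts are within one of $N_0/J$.

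From now on we condition on a first group with this property. For a cell $C$, write

$$
p_C=P(C),\quad q_C=Q(C),\quad \theta_C=\frac{p_C-q_C}{p_C+q_C},\quad \mu_C=En_C=\frac{N_0(p_C+q_C)}2 .
$$

Put $h_C=\theta_C^2\mu_C$ and $h(\mathcal G)=\sum_{C\in\mathcal G}h_C$. Since $R_D\ge m/\delta$, the hypothesis of the theorem gives

$$
N\delta\ge m\log^6N. \tag{A.1}
$$

**Lemma A.1.** *Some block $S\times T$ of size at most $2m$ satisfies $h(S\times T)\gtrsim N\delta/\log^3N$.*

*Proof.* Take a partition attaining (1.1), and let $\bar X,\bar Y$ be the bin numbers of $X,Y$. Move each cut point to the nearest endpoint, on its left, of an interval of $\mathcal A_L$ or $\mathcal B_L$. Let $\tilde X,\tilde Y$ be the new bin numbers, allowing empty bins. Then $\pi=\Pr(\bar X\ne\tilde X)\le2m/J$. By Fano's inequality and (A.1),

$$
H(\bar X\mid\tilde X)\le\pi\log\frac{em}{\pi}\le\frac{2m}J\log\frac{eJ}2\lesssim\frac{\delta}{\log^3N},
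$$

and the same holds for $Y$. The chain rule gives

$$
I(\tilde X;\tilde Y)\ge I(\bar X;\bar Y)-H(\bar X\mid\tilde X)-H(\bar Y\mid\tilde Y)\ge\delta/2 .
$$

Split each new bin into its maximal subintervals belonging to $\bigcup_j\mathcal A_j$, or to $\bigcup_k\mathcal B_k$ on the $y$-axis. Each bin yields at most two intervals of each level. Refinement cannot decrease the MI, so the cells of the refined partition satisfy

$$
\sum_Cq_C\,\Phi(p_C/q_C)\ge\delta/2,\qquad\Phi(r)=r\log r-r+1 .
$$

For $C=A\times B$, the mass $p_C$ is at most the length of $A$. Hence $p_C/q_C\le2J$. For $r\le3$ we have $\Phi(r)\le(r-1)^2\le4(r-1)^2/(r+1)$. For $r\ge3$ we have $\Phi(r)\le r\log r\le3(\log r)(r-1)^2/(r+1)$. Therefore

$$
\sum_Ch_C=\frac{N_0}2\sum_C\frac{(p_C-q_C)^2}{p_C+q_C}\ge\frac{N_0\delta}{16\log(2J)} .
$$

Grouping the cells by their two levels splits this sum into at most $(L+1)^2$ blocks, each of size at most $2m$. Choose the block with the largest sum. ∎

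### A.3 The power of one comparison

Fix the grid $\mathcal A_j\times\mathcal B_k$ containing this block. Put $\lambda=N_02^{-j-k}$ and $\bar\lambda=\min(1,\lambda)$. Every cell of the grid has $\lambda/4\le N_0q_C\le4\lambda$. For a collection $\mathcal G$ of its cells, define

$$
\Sigma(\mathcal G)=\sum_{C\in\mathcal G}\theta_C^2\,E(n_C-1)_+ .
$$

We have $E(n_C-1)_+\gtrsim\mu_C\min(1,\mu_C)$. For $\mu_C\ge2$ this follows from Jensen's inequality, and for $\mu_C<2$ from the binomial probability $\Pr(n_C=2)\gtrsim\mu_C^2$. Since $\mu_C\ge\lambda/8$ and $\mu_C\ge h_C$, we obtain

$$
\Sigma(\mathcal G)\gtrsim\bar\lambda\,h(\mathcal G),\qquad
\Sigma(\mathcal G)\gtrsim\sum_{C\in\mathcal G}h_C\min(1,h_C)\gtrsim\min\Big\{h(\mathcal G),\frac{h(\mathcal G)^2}{|\mathcal G|}\Big\}. \tag{A.2}
$$

For the last step, half of $h(\mathcal G)$ comes either from cells with $h_C\ge1$ or from cells with $h_C<1$. In the second case, apply the Cauchy–Schwarz inequality.

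**Lemma A.2.** *Let $u\ge1$ and $K\ge8$. If $\Sigma(\mathcal G)\ge K\big(\bar\lambda\sqrt{|\mathcal G|u}+u\big)$, then (2.1) holds with probability $1-O(1/K)$.*

*Proof.* We omit $\mathcal G$ from the notation, and first bound $EV$. If $p_C\le3q_C$, then $\mu_C\le8\lambda$, so $\Pr(n_C\ge2)\le\min(1,\mu_C^2)\le64\bar\lambda^2$. Otherwise $\theta_C>1/2$, so $\Pr(n_C\ge2)\le4\theta_C^2E(n_C-1)_+$. Thus

$$
u\,EV\le u\big(64|\mathcal G|\bar\lambda^2+4\Sigma\big)\lesssim\Sigma^2/K. \tag{A.3}
$$

Next condition on the cell of each point. Code intact as $+1$ and broken as $-1$. The resulting signs $s_i$ are independent, and have mean $\theta_C$ in cell $C$. If $n_C=n\ge1$, then $t_C=n^{-1}\sum_{i\ne i'}s_is_{i'}$, where the sum is over points of $C$. Its conditional mean is $(n-1)\theta_C^2$, and its conditional variance is

$$
\frac{2(n-1)}n(1-\theta_C^2)^2+\frac{4(n-1)^2}n\theta_C^2(1-\theta_C^2).
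$$

So $Z$ has conditional mean $G=\sum_C\theta_C^2(n_C-1)_+$ and conditional variance at most $2V+4G$. In particular, $EZ=EG=\Sigma$.

Let $G_i$ be $G$ computed without point $i$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives

$$
\mathrm{Var}\,G\le\sum_iE(G-G_i)^2=E\sum_C\theta_C^4\,n_C\mathbf 1\{n_C\ge2\}\le2\Sigma .
$$

Hence $\mathrm{Var}\,Z\le2EV+6\Sigma\lesssim\Sigma^2/K$, by (A.3) and $\Sigma\ge K$. By Chebyshev's inequality, $Z\ge\Sigma/2$ with probability $1-O(1/K)$. By (A.3) and Markov's inequality, $2\sqrt{Vu}\le\Sigma/4$ with probability $1-O(1/K)$. Finally, $2u\le\Sigma/4$. ∎

### A.4 Completion of the proof

Let $\rho=h(S\times T)\gtrsim N\delta/\log^3N$, and let $d=D\wedge m$.

*Case 1: $\rho\ge m^2d^{-1/2}\log^{3/2}N$.* Choose independent uniform subsets of $S$ and $T$, of sizes $d\wedge|S|$ and $d\wedge|T|$. Each cell is retained with probability at least $d^2/(4m^2)$. So some block $\mathcal G$ of size at most $d$ has $h(\mathcal G)\ge\frac14d^{3/2}\log^{3/2}N$. Since $|\mathcal G|\le d^2$, (A.2) gives

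$$
\Sigma(\mathcal G)\gtrsim(\bar\lambda d^{3/2}+d)\log^{3/2}N .
$$

The test examines this block with $u\lesssim d\log N$, so

$$
\bar\lambda\sqrt{|\mathcal G|u}+u\lesssim(\bar\lambda d^{3/2}+d)\log N .
$$

Lemma A.2 applies with $K\gtrsim\log^{1/2}N$.

*Case 2: $\rho<m^2d^{-1/2}\log^{3/2}N$.* If the first term attained the minimum in (2.2), we would have $\rho\gtrsim m^2d^{-1/2}\log^3N$. This is impossible for large $N$. Hence $N\delta^{3/2}\ge m\log^6N$, and so

$$
\rho^{3/2}\gtrsim(N\delta)^{3/2}\log^{-9/2}N\ge m\sqrt N\log^{3/2}N. \tag{A.4}
$$

Let $\mathcal G$ be the whole grid. We have $\Sigma(\mathcal G)\ge\Sigma(S\times T)$ and $\rho<m^2\log^{3/2}N$. Therefore (A.2) gives

$$
\Sigma(\mathcal G)\gtrsim\bar\lambda\rho,\qquad\Sigma(\mathcal G)\gtrsim\frac{\rho^2}{m^2\log^{3/2}N}.
$$

By (A.4), the geometric mean of these two bounds gives $\Sigma(\mathcal G)\gtrsim\sqrt{\bar\lambda N}\log^{3/4}N$. By (A.1), $\rho\gtrsim m\log^3N$, so the second bound also gives $\Sigma(\mathcal G)\gtrsim\log^{9/2}N$. Since $|\mathcal G|=N_0/\lambda$,

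$$
\bar\lambda\sqrt{|\mathcal G|u_1}+u_1\lesssim\sqrt{\bar\lambda N\log N}+\log N .
$$

Lemma A.2 applies with $K\gtrsim\log^{1/4}N$.

In both cases the power tends to one, at a rate that does not depend on $P$, $m$, $\delta$ or $D$. ∎

## Appendix B. Proof of Theorem 2.2

### B.1 The alternatives

Divide the unit square into $n^2$ equal squares, indexed by $c\in\{1,\dots,n\}^2$. Let $\psi_c$ equal $+1$ on the lower left and upper right quarters of square $c$, $-1$ on its other two quarters, and $0$ elsewhere. For $S,T\subseteq\{1,\dots,n\}$, signs $\sigma_c$ and $0<\epsilon\le1/2$, consider the density

$$
1+f,\qquad f=\epsilon\sum_{c\in S\times T}\sigma_c\psi_c. \tag{B.1}
$$

Its marginals are uniform. It is constant on the cells of a partition with at most $3|S|+1$ and $3|T|+1$ intervals on the two axes. Its MI is

$$
\frac{|S||T|}{2n^2}\big\{(1+\epsilon)\log(1+\epsilon)+(1-\epsilon)\log(1-\epsilon)\big\}\ge\frac{|S||T|\epsilon^2}{2n^2}. \tag{B.2}
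$$

To define the prior, set

$$
s=\lfloor(m-1)/3\rfloor,\qquad w=\lfloor(8\delta)^{-1/2}\rfloor,\qquad n=sw,\qquad\epsilon=w\sqrt{2\delta}.
$$

Then $s\ge m/6$, $w^{-2}\le32\delta$ and $\epsilon\le1/2$. Split $\{1,\dots,n\}$ into $s$ groups of size $w$, and form $S$ by drawing one index uniformly from each group. Draw $T$ independently in the same way, and take independent fair signs. By (B.2), every resulting law lies in $\mathcal H(m,\delta)$.

### B.2 The bound

Write $z_1,\dots,z_N$ for the observations. The likelihood ratio of the mixture with respect to the null is

$$
E_f\prod_{i=1}^N\{1+f(z_i)\}=\sum_{A\subseteq\{1,\dots,N\}}\Lambda_A,\qquad\Lambda_A=E_f\prod_{i\in A}f(z_i).
$$

Since $\int f=0$, the term $\Lambda_A$ is orthogonal under the null to every function that omits an observation indexed by $A$. In particular, the terms are mutually orthogonal, and those with $|A|>D$ are orthogonal to $F$. By the Cauchy–Schwarz inequality,

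$$
|\bar EF-E_0F|^2\le\Delta\,\mathrm{Var}_0F,\qquad
\Delta=\sum_{1\le|A|\le D}E_0\Lambda_A^2=\sum_{1\le r\le D}\binom NrE\Big(\int ff'\Big)^r, \tag{B.3}
$$

where $f'$ is an independent copy of $f$.

The overlaps $U=|S\cap S'|$ and $U'=|T\cap T'|$ are independent $\mathrm{Bin}(s,1/w)$ variables. Given them, $\int ff'$ is $\epsilon^2/n^2$ times a sum of $UU'$ fair signs. The odd moments of this sum vanish. Its moment of order $2d$ is at most the Gaussian moment $(2d)!\,(UU')^d/(2^dd!)$. With $\kappa=N\epsilon^2/n^2=2N\delta/s^2$, we obtain

$$
\Delta\le\sum_{1\le d\le D/2}\frac{\kappa^{2d}}{2^dd!}(EU^d)^2 .
$$

For a nonnegative increasing function $g$, the binomial law satisfies $E\{Ug(U)\}\le(s/w)Eg(U+1)$. Hence, for $i\ge0$ and $d\ge1$,

$$
E(U+i)^d\le(s/w+i)\,E(U+i+1)^{d-1}.
$$

Iterating gives $EU^d\le(s/w+d)^d$. Since also $U\le s$, for $1\le d\le D$ we have

$$
(EU^d)^2\le\{s/w+(d\wedge s)\}^{2d}\le(2d)^d\{s^2/w^2+(D\wedge s)\}^d .
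$$

Using $d^d/d!\le e^d$, we conclude that $\Delta\le\sum_{d\ge1}\beta^d$, where

$$
\beta=e\kappa^2\Big\{\frac{s^2}{w^2}+(D\wedge s)\Big\}
\le4eN^2\Big\{\frac{1152\,\delta^3}{m^2}+\frac{1296\,\delta^2(D\wedge m)}{m^4}\Big\}
\le\frac12\Big(\frac{250N}{R_D}\Big)^2 .
$$

If $N\le R_D/250$, then $\beta\le1/2$ and $\Delta\le2\beta$. Together with (B.3), this proves item 2.

Item 1 is trivial when $N>R_\infty/250$. Otherwise, apply item 2 with $D=\infty$ to the probability that $\phi$ rejects given the sample. ∎

## Appendix C. Proof of Theorem 3.1

We convert a graph into a sample of $N$ points. Without a clique, the sample will be nearly uniform. With a clique, it will be nearly a sample from a random density of the form (B.1). The notation $\asymp$ means equality up to constant factors.

### C.1 The parameters

Put $g=\min(a,b/2)$ and $\zeta=a+b+g-1>0$. Fix $0<\eta<\min(g,\zeta)/2$. For large $N$, choose powers of two $w$, $k$, $\ell$ and $1/\epsilon$ such that

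$$
w\asymp N^{g-\eta},\qquad k\asymp N^{g-2\eta},\qquad\frac m{14k}<\ell\le\frac m{7k},\qquad8w^2\delta\le\epsilon^2<32w^2\delta .
$$

This is possible because $m/k\to\infty$ and $w^2\delta\to0$. Put $v=kw$, $n=v\ell$ and $r=\lceil\log^2N\rceil$. Then

$$
\epsilon=O(N^{-\eta}),\qquad\frac{\ell N\epsilon^2}{n^2}\asymp\frac{N\delta}{km}\asymp N^{2\eta-\zeta}. \tag{C.1}
$$

Both quantities decay as powers of $N$.

The input graph has $2v$ vertices and possibly a planted clique of size $2k$. The conjecture covers these sizes, since

$$
\frac{\log(2k)}{\log(2v)}\to\frac{g-2\eta}{2g-3\eta}<\frac12 .
$$

Split the vertices into two fixed halves. Group the $n^2$ squares of Appendix B into a $v\times v$ array of *regions*, each consisting of $\ell\times\ell$ squares. A region $e$ corresponds to a pair of vertices, one from each half. Let $G_e$ indicate whether this pair is an edge.

### C.2 The reduction

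1. Draw squares $c_1,\dots,c_N$ independently and uniformly.

2. For each region $e$, consider sign vectors $\xi=(\xi_i:c_i\in e)$, and define
$$
\Lambda_e(\xi)=\prod_{c\in e}\frac12\Big\{\prod_{i:c_i=c}(1+\epsilon\xi_i)+\prod_{i:c_i=c}(1-\epsilon\xi_i)\Big\}.
$$
Draw $\xi$ uniformly, and then draw a bit that equals one with probability $\min\{1,\Lambda_e(\xi)/2\}$. Repeat until the bit equals $G_e$, for at most $r$ rounds. Keep the last $\xi$.

3. For each $i$, output a uniform point of the set $\{\psi_{c_i}=\xi_i\}$.

All probabilities used are dyadic rationals with polynomially many digits. So any polynomial number of digits of the output can be generated exactly from fair bits, in time polynomial in $N$. Since $v$ grows as a power of $N$, this time is also polynomial in $v$.

Under any density (B.1), the square $c$ containing an observation is uniform. Given $c$, the value of $\psi_c$ at the observation has mean $\epsilon\sigma_c$ if $c\in S\times T$, and mean zero otherwise. Given both, the position is distributed as in step 3.

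Let $\mathsf U_e$ be the uniform law on the sign vectors of region $e$. It follows that, given $c_1,\dots,c_N$, the signs should have law $\mathsf U_e$ in an unperturbed region. In a region perturbed with independent fair $\sigma_c$, they should have law $\Lambda_e\mathsf U_e$. Different regions should be independent.

### C.3 The error in one region

Condition on $c_1,\dots,c_N$, and put $\tau_e=E_{\mathsf U_e}(\Lambda_e/2-1)_+$. Since $E_{\mathsf U_e}\Lambda_e=1$, the bit in step 2 equals one with probability $\pi_e=1/2-\tau_e$.

Let $\mathsf K_0$ and $\mathsf K_1$ be the laws of $\xi$ given that the bit is zero or one. Then $(1-\pi_e)\mathsf K_0+\pi_e\mathsf K_1=\mathsf U_e$. Also, both $\mathsf K_1$ and $\Lambda_e\mathsf U_e$ dominate the measure $\min(2,\Lambda_e)\mathsf U_e$, whose mass is $1-2\tau_e$. In total variation, therefore,

$$
d_{TV}\big(\tfrac12(\mathsf K_0+\mathsf K_1),\mathsf U_e\big)\le\tau_e,\qquad d_{TV}(\mathsf K_1,\Lambda_e\mathsf U_e)\le2\tau_e. \tag{C.2}
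$$

Without the limit on the number of rounds, step 2 would produce the law $\mathsf K_{G_e}$. The limit changes the outcome with probability at most

$$
(1/2+\tau_e)^r\le(3/4)^r+4\tau_e. \tag{C.3}
$$

We now bound $E\tau_e$, averaging over $c_1,\dots,c_N$ as well. Write $\Lambda_e^r$ as an expectation over $r$ independent arrays of fair signs $\sigma^1,\dots,\sigma^r$. Integrating first over the $N$ independent uniform pairs $(c_i,\xi_i)$ gives

$$
E\Lambda_e^r=E_\sigma\Big(1+n^{-2}\sum_{c\in e}W_c\Big)^N\le E_\sigma\exp\Big(Nn^{-2}\sum_{c\in e}W_c\Big),
$$

where

$$
W_c=\frac12\prod_{t=1}^r(1+\epsilon\sigma_c^t)+\frac12\prod_{t=1}^r(1-\epsilon\sigma_c^t)-1 .
$$

The $\ell^2$ variables $W_c$ are independent and have mean zero. Expanding the products shows that $|W_c|\le\cosh(r\epsilon)-1\le r^2\epsilon^2$, since $r\epsilon\le1$ for large $N$. Hoeffding's lemma and (C.1) give

$$
E\Lambda_e^r\le\exp\Big\{\frac{r^4}2\Big(\frac{\ell N\epsilon^2}{n^2}\Big)^2\Big\}\le2
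$$

for large $N$. Since $(x-1)_+\le x^r$ for $x\ge0$, we conclude that $E\tau_e\le2^{1-r}$.

### C.4 Completion of the proof

Given the squares $c_i$, and the clique if there is one, step 2 acts independently in different regions. By (C.2) and (C.3), the total variation error accumulated over all regions is at most

$$
v^2\{(3/4)^r+6\cdot2^{1-r}\}=o(1).
$$

If there is no planted clique, all the $G_e$ are independent fair bits. The output is then within $o(1)$ of a uniform sample.

If a clique is planted, condition on its parts $S_0$ and $T_0$ in the two halves. Then $G_e=1$ on $S_0\times T_0$, and the other bits are independent and fair. The output is within $o(1)$ of a sample from (B.1) with random signs, where $|S|=\ell|S_0|$ and $|T|=\ell|T_0|$.

Both $|S_0|$ and $|T_0|$ are at most $2k$, so this density needs at most $6k\ell+1\le m$ intervals per axis. Both are hypergeometric with mean $k$, so both exceed $k/2$ with probability tending to one. On that event, (B.2) shows that the MI is at least $\epsilon^2/(8w^2)\ge\delta$. The law then belongs to $\mathcal H(m,\delta)$ for every choice of signs.

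Suppose that polynomial-time tests satisfied $\inf_{P\in\mathcal H(m,\delta)}E_P\phi^{(N)}\ge E_0\phi^{(N)}+c_0$ for some $c_0>0$ and infinitely many $N$. Applied to the output of the reduction, they would detect the clique with error probabilities summing to at most $1-c_0+o(1)$, along an infinite sequence of graph sizes. This contradicts the conjecture. ∎
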